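# RANDOM EDGE can be superpolynomial on linear programs with O(log log n) equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that RANDOM EDGE, the simplex algorithm that follows a uniformly random improving edge, can need $n^{\Omega(r)}$ steps on a linear program with $n$ nonnegative variables and $r$ equations, whenever $C\log\log n\le r\le n^c$ for suitable constants $c,C>0$. The programs are bounded and nondegenerate, and the starting vertex is prescribed. Since there are at most $n^r$ vertices, the exponent is optimal up to a constant factor. In particular, RANDOM EDGE is not polynomial even on $d$-dimensional polytopes with $d+O(\log\log d)$ facets. A companion upper bound shows that $\log\log d$ cannot be replaced by a function of smaller order.

## 1 Introduction

The simplex method solves a linear program

$$\max\{b^T\lambda:\ A\lambda=e,\ \lambda\ge 0\} \tag{1}$$

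by walking along improving edges of the feasible region. Let $n$ be the number of variables and $r$ the number of equations. In the bounded nondegenerate case the feasible region is a simple polytope of dimension $n-r$, with at most $n$ facets and at most $n^r$ vertices. So for fixed $r$ every pivot rule is polynomial. How fast may $r$ grow before a given rule stops being polynomial? We answer this question, up to a constant factor, for RANDOM EDGE, which chooses uniformly among the improving edges.

**Randomized pivot rules and worst-case bounds.** The examples of Klee and Minty [8] and their successors defeat the classical deterministic rules. Randomization gave the subexponential bounds of Kalai [7] and of Matoušek, Sharir, and Welzl [9]. These hold for all *acyclic unique-sink orientations* (AUSOs), that is, acyclic orientations of the graph of a simple polytope with exactly one sink in every face.

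Matoušek and Szabó [10] proved the first superpolynomial lower bound for RANDOM EDGE, namely $\exp(\Omega(r^{1/3}))$ on an AUSO of the $r$-cube. Hansen and Zwick [6] raised it to $\exp(\Omega(\sqrt{r\log r}))$. For actual linear programs, Friedmann, Hansen, and Zwick [3] obtained $\exp(\Omega(r^{1/4}))$. After padding, these bounds are superpolynomial in $n$ only if $r$ is polylogarithmic in $n$ or larger. No construction on cubes can work for $r\le\log n$, since the $r$-cube has only $2^r$ vertices.

**Few equations.** For small $r$, RANDOM EDGE has looked very good. Gärtner et al. [4] proved the tight bound $\Theta(\log^2 n)$ for $r=2$, and Milatz [11] extended it to unique-sink orientations. For larger fixed $r$, the best published lower bound that we know is Milatz's $\Omega(\log^r n)$ [12]. This is $n^{o(1)}$ far beyond $r=\log\log n$. We show that already at $r=\Theta(\log\log n)$ the algorithm is as slow as any pivot rule can be, up to a constant in the exponent.

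**Theorem 1** *There are constants $c,C>0$ with the following property. For all sufficiently large $n$ and all $r$ with $C\log\log n\le r\le n^c$, there is a program (1) with $n$ variables and $r$ equations, and a vertex of it, from which RANDOM EDGE makes at least $n^{cr}$ steps with probability at least $1-n^{-cr}$. The feasible region is a simple polytope, and the objective function takes distinct values at its vertices.*

The lower end of this range cannot be improved by more than a constant factor, even in the abstract model.

**Theorem 2** *On every AUSO of a simple polytope with $n\ge4$ facets and dimension $n-r$, RANDOM EDGE makes at most $(\log n)^{2^{O(r)}}$ steps in expectation from every vertex. This is $n^{o(1)}$ if $r\le c'\log\log n$, for a suitable constant $c'>0$.*

So within a constant factor of $r=\log\log n$, the worst case passes from $n^{o(1)}$ to $n^{\Theta(r)}$.

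**Remarks and further work.**

1. Two ideas come from [10]: a fast part of the walk can keep undoing the progress of a slow part, and the slow part can restart the fast one. Slow gadgets that are repeatedly undone also underlie [3]. Here one round of recursion raises the running time to a power, instead of doubling it, and the walk simulates a counter protected by an error-correcting code.

2. Our constant $c$ is tiny. As a function of $n$ alone, Theorem 1 does not improve on [3], and it says nothing about $r$ proportional to $n$.

3. We do not treat a random starting vertex. We also leave open what happens on products of simplices, the polytopes of Markov decision processes.

## 2 Preliminaries and a plan of the construction

**Systems.** We work with the dual of (1). A *system* is a finite list of constraints $\langle a_h,X\rangle\ge b_h$ in $r$ ordered real variables, such that some vector has a positive product with every $a_h$. In particular, a system is solvable for all right-hand sides.

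A *basis* is a set $B$ of $r$ constraints whose solution set has a lexicographically smallest point $X_B$. The normals of a basis are independent, and all its constraints are tight at $X_B$. Being a basis depends only on the normals.

Let $A$ have the columns $a_h$, and let $e=(1,\eta,\dots,\eta^{r-1})$ with $\eta>0$ small. Then (1) is bounded and nondegenerate, and its vertices correspond to the bases. For $h\notin B$ there is exactly one further basis in $B\cup\{h\}$. When we pass to it, we say that $h$ *enters*. This improves the objective of (1) exactly if $X_B$ violates $h$. If $h$ is violated or tight, the new point is the lexicographic minimum for $B\cup\{h\}$. Constraints of the current basis are called *held*.

**Runs.** Every constraint gets a *rate*, always a power of two, and it *rings* at the times of an independent Poisson process of that rate. In a *run*, a ringing constraint enters if it is violated, and it does not enter if it is strictly satisfied. If it is tight, the decision may depend on the past in any way. Our probability bounds hold for all runs.

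**Lemma 3** *Suppose that a system in $r$ variables has at most $N$ constraints, with rates in $[1/N,N]$, where $N$ is a power of two. Then there is a program (1) with $r$ equations and at most $N^3$ variables, with a simple polytope and a generic objective, on which RANDOM EDGE simulates a run of the system.*

**Proof.** Replace a column of rate $\rho$ by $N\rho$ copies, and perturb the objective so slightly that strict violations and strict satisfactions persist at all bases. Let each copy ring at rate $1/N$ and enter if it is improving. The resulting sequence of vertices is that of RANDOM EDGE. Forgetting the distinction between copies gives a run. □

**Subsystems.** Our systems are assembled from parts. Let $U$ be a segment of consecutive variables. Let $K$ be a set of constraints that involve only $U$ and earlier variables (the *inputs*) and that form a system in $U$. We call $K$ a *subsystem* if, in any solution of any set of the other constraints, an arbitrary change of $U$ can be compensated by changing later variables only.

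**Lemma 4** *Every basis consists of a basis of $K$ and of constraints outside $K$. Hence, while the inputs are constant, a run of the whole system induces a run of $K$.*

**Proof.** The constraints of $K$ do not restrict the earlier variables. Given those, the $U$-part of $X_B$ is the lexicographic minimum for $B\cap K$, and so it is determined by a basis of $K$ inside $B$. Deleting the rest of $B\cap K$ would not change the minimum $X_B$, so there is no rest. Consequently every pivot stays inside $K$ or outside $K$. □

In our applications the condition is immediate, because each constraint that reads $U$ from outside can be satisfied by increasing a later variable. When we apply a statement about runs with constant input to a period that ends at a stopping time, we imagine the run continued with that input.

**Gates.** A continuous piecewise linear function $\varphi$ of one argument is a difference of two convex ones with no additional breakpoints. We represent each of the two by a new variable, bounded below by its linear pieces. This subsystem is a *gate* for $\varphi$, and its input may be any affine function of earlier variables.

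A gate variable is *settled* if it holds a largest piece at the current input. One ring of that piece settles it. It stays settled while the input remains between the same two breakpoints. Before it settles, the output of a gate can be wrong.

**Clocks.** Some constraints are declared *fast*. A fast constraint $h$ has rate $\omega_h\Lambda$, where $\Lambda$ is a common parameter and $\omega_h=1$ unless stated otherwise. A time interval *ticks* for a function $\sigma$ if each of the sets $\{\sigma\ge1\}$ and $\{\sigma\le-1\}$ has measure at least 1 in it.

Let $P$ and $g$ be powers of two with $1\le g\le 2^P$, and put $T=P^{240}g$. A *$(P,g)$-clock* is a system with an affine function $\sigma$ (the *signal*), an initial basis $B_0$, and a threshold $\Lambda_0$, such that:

- all constraints of $B_0$ are fast, and $\sum\omega_h\le P$;
- for every $\Lambda\ge\Lambda_0$, in a run from $B_0$, with probability at least $1-1/P$ every subinterval of $[0,T]$ of length $g$ ticks.

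The *size* $S$ of the clock is the maximum of $P$, $g$, the number of constraints, the non-fast rates and their reciprocals, the numbers $1/\omega_h$, and $4^f$, where $f$ is the number of fast constraints. Note that if only fast constraints ring, the point changes at most $4^f\le S$ times.

Throughout, $P$ exceeds a large absolute constant.

**Lemma 5** *A $(P,P)$-clock exists.*

**Proof.** Take $N$ variables $k_j$, each with the fast initial constraint $k_j\ge0$ and the constraint $k_j\ge1$ of rate $1/N$. Let $\sigma$ be the output of a gate with fast constraints that computes $(-1)^{\sum k_j}$. Choose the $\omega_h$ with sum at most 1.

As $N$ and then $\Lambda$ tend to infinity, the sign changes in $[0,T]$ approach a Poisson process of rate 1. For that process an interval of length $P/2$ fails to tick with probability $e^{-\Omega(P)}$. A union bound finishes the proof. □

**The plan.** We want the basis to pass through $n^{\Omega(r)}$ states of a counter. Every better basis contains a currently violated constraint, so constraints belonging to the distant future keep entering. We store the counter redundantly, so that harm is done only if $\Omega(r)$ wrong constraints are held at once, and we let the signal of a clock expel them.

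A clock fails with probability up to $1/P$, and it eventually stops. Section 3 adds triggers that restart it whenever it stops ticking. Section 4 builds the counter, whose progress rearms the triggers. With a one-digit counter, the result is a clock that is better by a power and has only $O(1)$ more variables. So $O(\log\log n)$ rounds give a clock of polynomial length, and a last round with many digits gives Theorem 1.

## 3 Restarting a clock

Let $K$ be a $(P,g)$-clock of size $S$. In this section and the next we assume $\Lambda\ge\max(\Lambda_0,S^{C_0})$, where $C_0$ is a large absolute constant. Let $R_0\le R\le P$, where $R_0$ is another large constant. We extend $K$ to a system $K^+$ with one input $\beta$.

**Triggers.** There are two *banks* $\nu=\pm1$ of $R$ *triggers* each. Put $m=480$. A trigger has variables $k$, $y$ and $u_1,\dots,u_m$, where $\sum u_i=0$ (one $u_i$ is eliminated). Half of the indices $i$ have the sign $\chi_i=1$ and half have $\chi_i=-1$. The constraints are $k\ge0$, which is fast, and for each $i$:

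- the *lock* $u_i\le k-\nu\beta$, of rate $P^{-6}/g$;
- the *release* $u_i\le y-m\chi_i\sigma$, of rate $P^{-2}$;
- the *starter* $u_i\le y+M_2$, which is fast.

**The timer.** Let $\ell$ be the sum of all variables $k$. Two further variables $p,p'$ are each bounded below by $2a\ell-a^2$ for $a=0,\dots,R$. These constraints have rate $P^2$ for $p$ and rate 1 for $p'$, except that those with $a=0$ are fast.

Every constraint of $K$ outside $B_0$ is relaxed by $M_1(p-p')$. Here $M_1$ is so large that for $p-p'=1$ all of them hold strictly at $X_{B_0}$. Then we choose $M_2>m|\sigma|$ for all bases of the timer and of $K$ and all integers $|\ell|\le R$.

The order of variables is: all $k$, then $p,p'$, then those of $K$, then all $y$, then all $u_i$. The initial basis consists of $B_0$ and the new fast constraints. The signal of $K^+$ is $\sigma^+=m\sigma$.

To bound $y$ from below, a basis of a trigger must contain a constraint for every $i$, not all of them locks. To bound $k$, it must contain $k\ge0$ or all locks. So there are two kinds of bases:

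- *armed*: $k\ge0$ and one constraint for each $i$, not all of them locks;
- *spent*: all locks and one release or starter, so that $k=\nu\beta$.

In an armed trigger an entering constraint replaces the one with the same index. The exception is the entry of the last missing lock, which makes the trigger spent. We then say that it *fires*.

Suppose that $\beta=\nu$. Since no pivot of a trigger decreases its $k$, spent triggers of bank $\nu$ stay spent. A trigger of bank $-\nu$ is armed as soon as $k\ge0$ rings, and it stays armed.

Consider now an armed trigger of bank $\nu$. Some $u_j$ is nonnegative, so $y+M_2\ge0$. Hence a starter is strictly weaker than both the lock and the release of its index, and it never enters. Suppose that no starter is held. Let $h$ be the number of held releases, and let $h_i$ of them have sign $-\chi_i$. Solving $\sum u_j=0$ for $y$ shows that the bound of release $i$ exceeds the bound of lock $i$ by

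$$\frac mh\,(1-2h_i\chi_i\sigma).$$

Therefore:

$(*)$ *Lock $i$ is strictly stronger than release $i$ if $h_i=0$ or $\chi_i\sigma<1/m$. It is strictly weaker if $h_i\ge1$ and $\chi_i\sigma\ge1$.*

**Proposition 6** *Suppose that at time 0 all triggers of bank $\nu$ are armed, the basis of $K^+$ being otherwise arbitrary. Let $\beta$ be arbitrary before time 1 and equal to $\nu$ afterwards. Then with probability at least $1-P^{-R/10}$:*

*(a) from time 2 on, all triggers of bank $-\nu$ are armed;*

*(b) every subinterval of $[0,T]$ of length $P^{10}g$ ticks for $\sigma^+$. Moreover, it contains two intervals of length $S^{-15}$ on which $\sigma^+$ is constant, at least 1 on one of them and at most $-1$ on the other.*

**Proof.** Part (a) fails with probability at most $Re^{-\Lambda}$. From now on we consider only bank $\nu$. More than $R/4$ locks ring before time 1 with probability at most $P^{-R}$.

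*There are few firings.* Put $g_1=P^3g$. We claim that, given any firing after time 1, the conditional probability of two more firings before time $T$ is $O(1/P)$.

With probability $1-O(1/P)$, no lock rings during the next $g_1$ time units. In that time the other bank becomes armed, the starters leave all armed triggers, and $p,p'$ both come to hold the constraint $a=\ell$. This situation persists until the next firing, say at time $t$, which increases $\ell$ by 1. With probability $1-O(1/P)$ all of the following then happens, unless a further firing intervenes.

1. The constraint for the new $\ell$ rings first for $p$, so that $p-p'=1$.
2. The system $K$ returns to $B_0$ before any non-fast constraint of $K$ or of $p'$ rings. Indeed, every other basis violates a constraint of $B_0$, so the return takes expected time at most $S^2/\Lambda$. Then $K$ stays at $B_0$ while $p-p'=1$.
3. By time $t+P$ the variable $p'$ follows. A fresh run of the clock starts, and it ticks as promised.
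4. In every subinterval of $[t+P,t+T]$ of length $g_1$, every release $i$ rings at a moment when $\chi_i\sigma\ge1$. (In half of such an interval the expected number of these rings is at least $P/2$.)
5. No lock rings in $[t,t+3g_1]$, and no subinterval of $[t,t+T]$ of length $g_1$ contains $m/2$ rings of locks. (An interval of length $2g_1$ contains $O(P^{-2})$ such rings in expectation.)

But then no firing intervenes. By $(*)$, an armed trigger first loses all locks of the sign opposite to one of its held releases, and then the remaining ones. So it holds no lock at time $t+3g_1$. As long as it holds fewer than $m/2$ locks, it holds releases of both signs, and each lock leaves within time $g_1$. By item 5 it never reaches $m/2$ locks.

This proves the claim. So the probability of $R/4$ firings in $[1,T]$ is at most $O(1/P)^{R/8-2}$. We may assume that more than $R/2$ triggers stay armed.

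*Without ticks there is a firing.* Divide $[0,T]$ into windows of length $P^8g$. Except with probability $e^{-\Omega(P^2)}$, every lock and release rings in each half of each window. In particular, after the first window no armed trigger holds a starter.

For each later window and each sign $\chi$, count the rings of locks and releases during the first unit of time spent in the set $\{\chi\sigma\ge1/m\}$ within the window. This count is dominated by a Poisson variable of mean $O(1/P)$. So all counts are below $R/2$, except with probability $2P^{240}\,O(1/P)^{R/2}$.

Suppose that such a window contains no firing, and that the set $\{\chi\sigma\ge1/m\}$ has measure less than 1 in it. Then some armed trigger has no ring of a lock or release in this set. By $(*)$, its locks of sign $\chi$ are all held by the end of the first half of the window, and they stay. In the second half the other locks have $h_i=0$, so they enter and stay too. The trigger fires, a contradiction. Hence every later window without a firing ticks for $\sigma^+$.

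Every interval of length $P^{10}g$ contains such a window. In it $\ell$ is constant, so $p-p'$ changes at most $2R+2$ times. With overwhelming probability every window contains at most $S^{12}$ rings of non-fast constraints of $K$. Between these events $\sigma$ changes at most $S$ times. So the window consists of at most $S^{15}$ intervals on which $\sigma$ is constant, and (b) follows. For large $R_0$ and $P$, the failure probabilities add up to at most $P^{-R/10}$. □

## 4 The construction

**Proposition 7** *Let $K$ be a $(P,g)$-clock and let $1\le D\le\sqrt P$. One can extend $K$ by $O(D)$ variables and $P^{O(1)}$ constraints, of which $O(D)$ are fast and the others have rates in $[1/T,P^4]$, so that the following holds for $\Lambda\ge\max(\Lambda_0,S^{C_0})$.*

*With probability at least $1-P^{-2D}$, a run from the initial basis makes at least $P^{17D}-1$ pivots. If $D=1$, the new system is a $(P',P^{11}g)$-clock, where $P'$ is the largest power of two not exceeding $P^{241/240}$.*

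We put $L=P^{17}$, $\mu=200D$, $q=DL^2$, $\varepsilon=P^{-110}$, and we use $K^+$ with $R=R_0D$.

**A redundant encoding.** Let $w_1=1$ and $w_j=Lw_{j-1}+1$, and write $w(x)=\sum w_jx_j$ for $x\in\mathbf R^D$. For $0\le t\le L^D$ let $x^t\in\{0,\dots,L\}^D$ be the greedy expansion with $w(x^t)=t$. This is the base-$L$ analogue of skew binary numbers [13].

Each difference $x^{t+1}-x^t$ is one of the $D$ *directions* $e_j-Le_{j-1}$, where $e_0=0$. For $D=1$ this is clear. For $D>1$, if $w_D$ divides $t+1$, then the remainder of $t$ is $Lw_{D-1}$ and the difference is the last direction. Otherwise we use induction on $D$.

**Lemma 8** *There are $s=O(D)$ linear forms $f$ on $\mathbf R^D$, with coefficients in $\{0,1,L\}$, such that for every direction $d$:*

- *more than $2\mu$ of them have $f(d)=1$;*
- *after deleting any $\mu$ of them, the remaining ones with $f(d)=0$ span all forms that vanish on $d$.*

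*For $D=1$ they can all be taken equal to $x_1$.*

**Proof.** Choose the coefficients independently and uniformly. Then $f(d)=1$ with probability at least $1/9$.

Let $d=e_j-Le_{j-1}$ and $x\notin\mathbf Rd$. We claim that $f(d)=0\ne f(x)$ with probability at least $2/27$. If $x$ has a nonzero coordinate other than $j-1$ and $j$, consider the case that the coefficients $j-1$ and $j$ vanish. Otherwise consider the case that they are $1$ and $L$.

So until the required span is reached, each new form raises its dimension with probability at least $2/27$. If $s$ is a large multiple of $\mu$, Chernoff's inequality bounds the total failure probability by $D\binom s\mu e^{-\Omega(s)}<1$. □

**Registers and keys.** We take three copies of this list of forms, called *groups* 1, 2 and 3. The $3s$ forms $f_i$ index the *registers*. Register $i$ has variables $\alpha_i,v_i$, and these range over the affine space given by $\sum_iv_if_i=w$. The first variable of our system is $z=\sum\alpha_i$. For $a=0,\dots,q$, *key* $a$ of register $i$ is the constraint

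$$\alpha_i\ge av_i-\varepsilon a^2 .$$

Two keys $a\neq a'$ of a register are both tight only if $v_i=\varepsilon(a+a')$, so a register holds at most two keys.

No other constraint will restrict $z$. By duality, a basis assigns *masses* $\lambda_{ia}\ge0$ to its keys and determines a *position* $x\in\mathbf R^D$, with

$$\sum_a\lambda_{ia}=1,\qquad\sum_aa\lambda_{ia}=f_i(x),\qquad z=w(x)-\varepsilon\sum_{i,a}\lambda_{ia}a^2. \tag{2}$$

The masses maximize the last expression among all masses on the held keys. After a key enters, they maximize it among all masses on the old keys and the new one.

For a given position, the optimal masses sit on the keys nearest to $f_i(x)$ on both sides. Moving $x$ forward along a direction increases $z$, since $w(d)=1$ and $\varepsilon$ is small. We write $z_t=t-\varepsilon\sum_if_i(x^t)^2$. At position $x^t$ we have $z\le z_t$, with equality exactly if all keys $f_i(x^t)$ have mass 1.

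**Stages.** In *stage* $t$ the position is meant to move along $d=x^{t+1}-x^t$ from $x^t$ to $x^{t+1}$. The *target* of register $i$ is $a_i^*=f_i(x^{t+1})$. The register is a *pin* if $f_i(d)=0$, and otherwise it is *moving*. It is a *brake* if $f_i(d)=1$. The words "ahead" and "beyond" refer to the sign of $f_i(d)$.

The *departure* is the first moment with $x\ne x^t$, and the *arrival* is the first moment with $x=x^{t+1}$. The remainder of the stage is the *rest*.

There are also $\mu$ *delay variables* $\xi_j$, each with the constraints $\xi_j\ge\beta$ and $\xi_j\ge-\beta$ of rate $P^3/T$, and a fast constraint $\xi_j\ge-2$. Stage $t$ ends as soon as all target keys have mass 1 and every $\xi_j$ holds $\xi_j\ge(-1)^{t+1}\beta$.

**The gates.** Suppose that $x$ lies between $x^t$ and $x^{t+1}$ and that every pin has mass 1 on its target. Since $x$ cannot advance, some moving register $b$ holds no key ahead of $f_b(x)$. We call such a register a *blocker*.

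As $f_b(x)$ is an integer, $w(x)$ is a fraction with denominator at most $L^2$. Put $t'=\lfloor w(x)\rfloor$. By (2), the number $z+1/(2L^2)$ has integer part $t'$ and is at distance at least $1/(4L^2)$ from the integers.

So $D$ gates, each a staircase with steep ramps, extract the digits of $x^{t'}$ greedily. One more gate computes $\beta=(-1)^{t'}$ from the sum of the digits (all $w_j$ are odd). This is the input of $K^+$ and of the delay variables. Between two arrivals, the input of each of these gates, computed from correct earlier outputs, stays between the same two breakpoints.

Further gates compute the squares $f_i(x^{t'})^2$ and hence $z_{t'}$. They test whether $z\ge z_{t'}$ and $\sum\xi_j=\mu$. The first test is possible because $z$ takes only finitely many values. The current stage $t$ is $t'$ if both tests succeed, and $t'-1$ otherwise. Finally, gates compute $x^t$, $x^{t+1}$, indicators for the signs of the $f_i(d)$, and

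$$\tau_i=\varepsilon\left(2a_i^*-\tfrac12\operatorname{sgn}f_i(d)\right).$$

This uses $O(D)$ gates with $P^{O(1)}$ pieces each. Their constraints have rate $P^4$, except that one per variable is fast and belongs to the initial basis. A last gate, with fast constraints, truncates $\sigma^+$ to $[-1,1]$. Call its output $\hat\sigma$.

**Guards.** Group 1 is *selected* if $\hat\sigma=1$, group 2 is selected if $\hat\sigma=-1$, and group 3 is always selected. Register $i$ has three more variables and the following fast constraints, its *guards*:

- $\delta_i\ge0$, $y_i\ge0$ and $y_i'\ge0$;
- $\delta_i\ge\tau_i-v_i$ if $f_i(d)>0$, and $\delta_i\ge v_i-\tau_i$ if $f_i(d)<0$;
- $y_i\ge\pm(v_i-\tau_i)$ if $i$ is a pin in a selected group;
- $y'_i\ge\pm(v_i-\tau_i)$ if $i$ is moving and in a selected group.

A condition "if" is implemented by relaxing the guard by a large constant $M$ times an affine function of gate outputs. For $\hat\sigma=\pm1$, this function is 0 when the condition holds and at least 1 when it fails.

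The order of the variables is:

1. $z$, the gates up to $\beta$, the $\xi_j$, and the other gates except $\hat\sigma$;
2. all $\delta_i$;
3. the variables of $K^+$, and the gate for $\hat\sigma$;
4. all $y_i$, then the $y_i'$ of groups 1 and 2, then the $y_i'$ of group 3;
5. coordinates for the remaining freedom in $\alpha$ and $v$.

The gates, the delay variables and $K^+$ are subsystems. While the gate outputs are constant, the keys and guards perform a run of their own.

We start at an arrival in stage 0. The initial basis contains the keys $f_i(x^1)$, enough guards to complete them to a basis, the constraints $\xi_j\ge-2$, and the initial bases of the gates and of $K^+$.

Keys have rate $P^{-52}/g$. These keys and the constraints $\xi_j\ge\pm\beta$ are called *slow*. For $D=1$ we make one exception: the initial keys are fast, as the definition of a clock requires. Once such a key has lost its mass, it lies behind the position and cannot regain mass. We then no longer count it as held.

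**Likely events.** There are at most $P^{37}$ slow constraints. Put $\Delta=P^{12}g$. With probability at least $1-P^{-2D}$, the following holds up to time $L^DT$ and for the first $L^D$ arrivals.

(E1) No interval of length $\Delta$ contains more than $\mu$ slow rings.

(E2) Every gate constraint rings in every interval of length $1/P$. Every constraint $\xi_j\ge\pm\beta$ rings in every interval of length $T/4$. Every fast constraint added in this section rings in every interval of length $S^{-18}$, which we call a *round*.

(E3) For every slow key $h$ and every guard $h'$, every interval of length $P^{57}g$ contains three consecutive rings of the whole system of the form $h',h,h'$.

(E4) Within time $T/P^4$ after an arrival, not all $\mu$ delay constraints of the new parity ring.

(E5) The conclusion of Proposition 6 holds from each arrival to the next, provided that its hypothesis does.

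Indeed, an interval of length $2\Delta$ contains at most $2P^{-3}$ slow rings in expectation. So (E1) fails with probability at most $P^{17D+240}(2P^{-3})^{\mu}$. The failure probabilities of (E4) and (E5) are at most $L^DP^{-\mu}$ and $L^DP^{-R/10}$.

For (E3), the total rate is $O(P\Lambda)$, and the labels of successive rings are independent. Disjoint triples therefore produce the pattern at rate $\Omega(P^{-54}/g)$. Thus (E2) and (E3) fail with probability $e^{-\Omega(P^2)}$.

We assume (E1)–(E5), and the rest of the argument is deterministic.

**The invariant.** An interval of length $2P^{10}g$ without slow rings is *quiet*. In it no new key becomes held, and the masses are constant. A register is *recent* if one of its slow keys has rung since the end of the last quiet interval, or since time 0 if there was none. By (E1), every interval of length $\Delta$ contains a quiet one, and at most $\mu$ registers are recent at any time. A brake is *set* if its target key has positive mass.

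We will show that the following holds throughout every stage $t$.

(I1) The position lies between $x^t$ and $x^{t+1}$. Every pin has mass 1 on its target, and a non-recent pin holds no other key.

(I2) Before the departure, there are two groups in which no non-recent brake holds a key beyond its target.

(I3) From the departure on, two groups contain more than $\mu$ set brakes each, and no non-recent set brake holds a key beyond its target.

Lemmas 9 and 10 assume that the invariant has held so far. By (E2), all gates before the $\delta_i$ are then settled at most one time unit after a change of $z$ or a pivot of a delay variable. Moreover, $\beta$ is correct from one time unit after an arrival until the next arrival.

Both lemmas use the following points. Let $I_i$ be the set of values $v_i$ for which the keys of positive mass are the largest held keys of register $i$. This is the whole line if one key is held. It is a half-line ending at $\varepsilon(a+a')$ if two keys $a,a'$ are held and one of them has no mass. It is the single point $\varepsilon(a+a')$ if both have mass. A point with the current value of $z$ that satisfies the held keys has $v_i\in I_i$ for all $i$. Let $\pi_i$ be the point of $I_i$ nearest to $\tau_i$.

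Choose a blocker $b$ and one group, and let $Z$ be the set of pins of that group that hold a single key. We define a *witness* by setting $v_i=\pi_i$ for $i\notin Z\cup\{b\}$. The equation $\sum v_if_i(d)=1$ then gives $v_bf_b(d)\ge1/2$. So $v_b$ lies in $I_b$, ahead of $\tau_b$. By Lemma 8 and (I1), the values $v_i$ for $i\in Z$ can be chosen so that $\sum v_if_i=w$.

Taking each $\alpha_i$ as small as the held keys allow, we obtain a point with the current $z$. For $D=1$ it also satisfies the fast keys, since $v_i\ge\varepsilon(2a-\frac12)$, where $a$ is the smallest key of positive mass in register $i$. There are finitely many witnesses, and we take $M$ larger than $|v_i-\tau_i|$ for all of them.

**Lemma 9 (Progress)** *Every rest lasts at least $T/P^4$, and consecutive arrivals are at most $T$ apart.*

**Proof.** At an arrival no delay variable holds the constraint of the new parity, so the first claim is (E4).

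During the rest, a register without mass 1 on its target holds keys on both sides of it. Its target key is then violated. When that key rings, it enters and receives mass 1 for the remainder of the stage. So by (E2) and (E3) the rest lasts at most $T/2$.

Before the arrival, $w(x)$ takes at most $L^4$ values. For each of them, $\sum\lambda_{ia}a^2$ is a multiple of one fraction $1/k$ with $k\le L^2$, and it is at most $3sq^2$. So $z$ takes at most $P^{175}$ values. It suffices to show that it keeps none of them for time $P^{58}g$.

Suppose that $z$, and with it the masses, stay constant, and wait until the gates are settled. Consider a moving register, say with $f_i(d)>0$; the other sign is symmetric. Let $a_i$ be its smallest key of positive mass. Then $a_i<a_i^*$, and so

$$\delta_i^*:=\tau_i-\varepsilon(2a_i+1)>0 .$$

For pins put $\delta^*_i=0$. Since $\sup I_i\ge\varepsilon(2a_i+1)$, a witness allows $\delta_i\le\delta_i^*$ for all $i$ and $\delta_b=0<\delta_b^*$. Hence the current vector $\delta$ is always lexicographically smaller than $\delta^*$. Also, it never decreases.

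Let $i$ be the first index with $\delta_i<\delta_i^*$. If $i$ is a pin, a ring of $\delta_i\ge0$ makes $\delta_i=\delta^*_i$. Otherwise consider three consecutive rings of the guard $\delta_i\ge\tau_i-v_i$, of key $a_i+1$, and of the guard again. After the first ring, either $\delta_i=\delta_i^*$ or $v_i>\varepsilon(2a_i+1)$. In the second case key $a_i+1$ is violated and enters. After the third ring both constraints are satisfied and key $a_i$ is still tight, so $\delta_i=\delta_i^*$.

By (E3), after $3s$ intervals of length $P^{57}g$ we would have $\delta=\delta^*$, which is impossible. □

Lemma 9 and Proposition 6(a) show, by induction over the arrivals, that the hypothesis in (E5) is always satisfied.

**Lemma 10 (Cleaning)** *At the end of a quiet interval, every pin holds only its target key. Moreover, let $b$ be a blocker at the beginning of the interval. Then in each of the two groups not containing $b$:*

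- *a register with mass 1 on its target holds no other key;*
- *a brake with mass 1 on $a_i^*-1$ holds no key beyond its target.*

**Proof.** By (E5) and (E2), the quiet interval contains two periods of $(3s+1)(9s+1)$ rounds in which all gates are settled, one with $\hat\sigma=1$ and one with $\hat\sigma=-1$.

Fix a register $j$ about which the lemma makes a claim, and choose a period in which its group is selected. If $j$ is moving and lies in group 3, choose the period in which the group of $b$ is not selected. Then either $y'_b$ has no active guard other than $y'_b\ge0$, or it comes after the variable guarding $j$. That variable is $y_j$ for a pin and $y'_j$ for a moving register.

At most $3s$ keys can be lost in the period, so the held keys are constant during some $9s+1$ consecutive rounds. Take the witness for $b$ and the unselected group, and give $\delta,y,y'$ the smallest values allowed by the guards. The current point is lexicographically at most this witness.

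For each of these variables, except possibly $y_b'$, a single guard together with the conditions $v_i\in I_i$ forces at least the witness's value. So if the earlier ones among these variables agree with the witness, one ring of that guard makes the next one agree as well.

After $9s$ rounds, the variable guarding $j$ therefore equals $|\pi_j-\tau_j|$. In the last round both of its active guards ring. If $j$ holds two keys, then $v_j$ is constant, and it follows that $v_j=\pi_j$.

Suppose now that $j$ has mass 1 on a key $a$ and also holds a key $a'$. Then $v_j=\varepsilon(a+a')$ is the endpoint of $I_j$, so $\tau_j$ is not in the interior of $I_j$. But $\tau_j$ is in the interior if $a=a_j^*$. It is also in the interior if $j$ is a brake with $a=a_j^*-1$ and $a'>a_j^*$. So these cases do not occur, and no new key becomes held later in the quiet interval. □

**Lemma 11** *The invariant holds until the position reaches $x^{L^D}$.*

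**Proof.** It holds at time 0, and losing a key of mass zero preserves it. Three kinds of events remain.

*A slow key rings.* Its register becomes recent. By (I1) and Lemma 8, the non-recent pins confine the new position to the line through $x^t$ and $x^{t+1}$. By (I2) or (I3), some non-recent brake has no key beyond its target. So the position stays or moves forward, at most to $x^{t+1}$. Pins keep their masses, and set brakes remain set.

If this is the departure, the non-recent brakes of the two groups in (I2) become set, and there are more than $\mu$ of them in each group. A brake that becomes set without being recent already held the keys $a_i^*-1$ and $a_i^*$, and hence no other key. This gives (I3).

*A quiet interval ends,* so that no register is recent any more. Lemma 10 gives (I1). Before the departure it also gives (I2). Between the departure and the arrival, a set brake holds two keys of positive mass, neither of them beyond the target, so (I3) holds.

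During the rest, (I3) provides blockers in two different groups at the beginning of the interval. Hence Lemma 10 applies to all three groups. Every register with mass 1 on its target then holds no other key, and (I3) holds again.

*The stage ends.* The rest has lasted longer than $\Delta$, so the last quiet interval lies within it. A non-recent register has mass 1 on its target now, so it already had it at the end of that interval. As we have just seen, it holds no other key. Thus (I1) and (I2) hold for the next stage. □

**Proof of Proposition 7.** By Lemmas 9 and 11, the position passes through $x^1,\dots,x^{L^D}$ within time $L^DT$. This takes at least $L^D-1$ pivots.

Let $D=1$. The initial basis then consists of fast constraints, and the sum of the $\omega_h$ has grown by $O(1)$. By Lemma 9, the last arrival occurs no earlier than

$$(L-1)T/P^4\ \ge\ P^{12}T\ \ge\ (P')^{240}P^{11}g .$$

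Until then, every interval of length $P^{11}g$ contains a subinterval of length $P^{10}g$ between two consecutive arrivals, and this subinterval ticks for $\sigma^+$. The failure probability is at most $P^{-2}\le1/P'$. □

**Proof of Theorem 1.** Start with the clock of Lemma 5 for a large constant $P_0$, and apply Proposition 7 repeatedly with $D=1$. We obtain $(P_j,g_j)$-clocks with $P_j^{1+1/300}\le P_{j+1}\le P_j^{2}$. The $j$th clock has $O(j+1)=O(\log\log P_j)$ variables and fast constraints.

Since the numbers $\log P_j$ grow geometrically, $g_j=g_0\prod_{i<j}P_i^{11}=P_j^{O(1)}$. Hence the size of the $j$th clock is $P_j^{O(1)}$, and so is its threshold.

Now apply Proposition 7 once more, with any $D\le\sqrt{P_j}$, and then Lemma 3. This gives a program with $O(D+\log\log P_j)$ equations and at most $P_j^{C_1}$ variables, for an absolute constant $C_1$.

Choose the largest $j$ with $P_j^{C_1}\le n/2$, so that $P_j=n^{\Omega(1)}$. Let $D$ be a sufficiently small constant multiple of $r$. For $C$ large and $c$ small we have $1\le D\le\sqrt{P_j}$, and there are at most $r$ equations. RANDOM EDGE makes at least $P_j^{17D}-1\ge n^{cr}$ steps with probability at least $1-P_j^{-2D}\ge1-n^{-cr}$.

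To obtain exactly $r$ equations, add new variables fixed to 1. To obtain exactly $n$ variables, add copies of a column with generic, very negative objective coefficients. These copies never enter. □

## 5 Fewer equations

**Proof of Theorem 2.** Identify a vertex with the set $B$ of the $r$ facets not containing it. Let $V(B)$ be the set of facets that are left along outgoing edges. Then $B$ is the sink of the face formed by the vertices disjoint from $V(B)$. By acyclicity, every later vertex of the walk meets $V(B)$.

We also need the sampling bound of Clarkson and Shor [2]. If $|U|=r-j$, then at most $e(2u)^j$ vertices $B\supseteq U$ have outdegree below $2u$. To see this, add each facet to $U$ with probability $1/(2u)$, and consider the face formed by the vertices inside the resulting set. It has at most one sink, and each such $B$ is that sink with probability at least $(2u)^{-j}/e$.

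Let every facet ring at rate 1 and enter if it lies in $V(B)$. We may discard events of total probability $O(n^{-r})$, since the walk never makes more than $n^r$ steps. In particular, we may assume that it ends by time $n^{2r}$. Let $\ell$ be a large constant multiple of $r\lceil\log n\rceil$. Put $k_0=\ell$ and $k_j=Q_jk_{j-1}$, where

$$Q_j=C_2\,\ell^2\,4^j\,j!\;k_{j-1}\prod_{i<j}k_i$$

and $C_2$ is a large multiple of 36. Then $k_r\le\ell^{2^{O(r)}}$. We prove the following by induction on $j$.

$(**)$ *If $|U|=r-j$ and $w$ is a power of two, the walk does not keep $U$ and outdegree at least $w$ throughout an interval of length $k_j/w$.*

For $j=0$ this is a union bound over the holding times of the vertices. For $j\ge1$, suppose that $I$ is such an interval, and write $k=k_{j-1}$ and $Q=Q_j$.

A moment has *class* $u$, a power of two, if the outdegree lies in $[u,2u)$. It is a *leader* if the preceding $k/u$ time units lie in $I$ and contain no smaller class. Going back repeatedly to a smaller class shows that every moment of $I$, apart from the first $2k/w$ time units, lies at most $k/u$ after a leader of some class $u$. So for one $u$, these moments fill a fraction at least $1/(2\ell)$ of $I$.

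Cut the time axis into cells of length $k/u$. By averaging, some $Q$ consecutive cells contain $M=Q/(36\ell)$ leaders of class $u$ whose cells are pairwise at least three apart.

At a leader, for each $i\le j$, at least $i$ elements of $B\setminus U$ have rung in the last $k_{i-1}/u$ time units. Otherwise $(**)$ would fail for $i-1$. In particular, our $M$ leaders are at distinct vertices.

For a given vertex and cell, this pattern of rings occurs with probability at most $p=k\,j!\prod_{i<j}(2k_i/u)$, independently for our cells. There are at most $N=e(2u)^j$ candidate vertices, and the walk visits them in the order of a fixed topological sorting. As in the first-moment bound for increasing subsequences [5], the probability of the whole configuration is at most

$$\binom QM\Big(\frac{eN}{M}\Big)^Mp^M\le\Big(\frac{e^2QNp}{M^2}\Big)^M\le e^{-\ell}.$$

A union bound over the $n^{O(r)}$ choices of $U$, $u$ and the first cell proves $(**)$.

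By $(**)$ for $j=r$, after a visit to a vertex $B$ of outdegree $w\geq1$, the outdegree drops below $w/2$ within time $4k_r/w$. By a Poisson tail bound, we may assume that the elements of $V(B)$ ring at most $30k_r$ times in that period.

Let $N_j$ be the largest number of consecutive vertices of the walk with $r-j$ common facets, so that $N_0=1$. Split such a segment into at most $\ell$ phases, starting a new phase whenever the outdegree drops below half of its value at the start of the current phase. If a phase starts at $B$, each of its later vertices contains an element of $V(B)$ that entered at one of at most $30k_r$ rings. While that element stays, the vertices have $r-j+1$ common facets. Therefore

$$N_j\le\ell\,(1+30k_rN_{j-1}),$$

and $N_r\le(31\ell k_r)^r=(\log n)^{2^{O(r)}}$. □

The slow growth in Theorem 2 and the lower bound in Theorem 1 both concern the pivot rule only. Programs with $O(\log\log n)$ equations are easy for other randomized methods, such as Clarkson's algorithm [1].
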